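# On the Communication Complexity of Sparse Ridge Regression over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a network of agents must exchange to solve ridge regression with $p$ features and a cardinality constraint $k$, for worst-case data and arbitrary interactive protocols. The agents must agree on a regressor with at most $Ck$ nonzeros whose loss is within a factor $1+\epsilon$ of the best $k$-sparse loss. Let $\kappa\ge2$ and $\Lambda\ge\kappa$ bound the largest $k$-sparse eigenvalue and the largest eigenvalue of the regularized Gram matrix, in units of the ridge parameter. The cost is governed by an explicit exponent $d$, of order $\sqrt\kappa\log(2/\epsilon)$ for $C=1$ and $\sqrt{\kappa/C}$ for integers $C\ge2$. On a fixed network, a deterministic algorithm uses $(k\Lambda/\epsilon)^{O(d+1)}\log p$ bits. For fixed $\kappa,C,\epsilon$ with $d\ge3/2$, fixed large $k$, large $\Lambda$ and $p\ge k\Lambda^d$, the optimal cost lies between $\Lambda^{d-3/2}$ and $\Lambda^{d+2}\log p$, up to constant factors. When $\Lambda=\kappa$, $k\ge(\kappa/\epsilon)^3$, and $\kappa$, $d/\log\kappa$ and $p$ are large, $k^{\Omega(d/\log\kappa)}$ bits are necessary. The lower bounds are unconditional.

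## I. Introduction

A sparse regression model is cheap to store and easy to interpret. Selecting the best $k$ features is NP-hard [2], but integer programming now handles large instances on one machine [3]. When the samples are spread over a network, communication becomes a second obstacle, which no local solver can remove.

Consider $N\ge2$ agents on a connected graph. Agent $i$ holds a matrix $X^i$ with $p$ columns and a response vector $Y^i$, and $X,Y$ denote the stacked data. Anh-Nguyen and Uribe [1] proposed solving the cardinality-constrained ridge problem in this setting. After rescaling, it reads

$$F^*=\min_{\|w\|_0\le k}F(w),\qquad F(w)=\sum_{i=1}^N\|Y^i-X^iw\|^2+\|w\|^2,\tag{1}$$

with $\|Y\|=1$. They list sparse communication among the benefits of this formulation, and they leave the convergence rate open. Without the constraint, the optimal number of gradient steps is of order $\sqrt\kappa\log(1/\epsilon)$ for condition number $\kappa$ [4], [5]. We ask what replaces this law under the constraint.

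Let $H=X^\top X+I$. The agents know numbers $2\le\kappa\le\Lambda$ such that

$$\lambda_{\max}(H_{SS})\le\kappa\ \text{ whenever }|S|\le k,\qquad \lambda_{\max}(H)\le\Lambda.\tag{2}$$

Since $H\succeq I$, these bound the restricted and the ordinary condition number. For an integer $C\ge1$ and $\epsilon\in(0,1]$, a *$(C,\epsilon)$-solution* is a vector $\hat w$ with $\|\hat w\|_0\le Ck$ and $F(\hat w)\le(1+\epsilon)F^*$. The case $C=1$ is exact sparsity. Define

$$r=(1+\epsilon)C,\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad d=\frac1{2\theta}\ln\frac{\sqrt r+1}{\sqrt r-1}.\tag{3}$$

Equivalently, $\tanh^2(d\theta)=1/r$. So $d$ is the number of conjugate gradient iterations for which the Chebyshev bound guarantees a fraction $1/r$ of the possible decrease. Because $2\le\theta\sqrt\kappa\le5/2$, we have $d\asymp\sqrt\kappa\log(2/\epsilon)$ for $C=1$ and $d\asymp\sqrt{\kappa/C}$ for $C\ge2$.

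We show that this iteration count becomes the *exponent* of the communication cost. On a fixed network:

1. A $(C,\epsilon)$-solution can be computed with $(k\Lambda/\epsilon)^{O(d+1)}\log p$ bits (Theorem 3 and Corollary 4).
2. Fix $\kappa,C,\epsilon$ with $d\ge3/2$, and fix a sufficiently large $k$. For large $\Lambda$ and $p\ge k\Lambda^d$, the optimal cost is $\Omega(\Lambda^{d-3/2})$ and $O(\Lambda^{d+2}\log p)$ (Corollary 4 and Theorem 6). In particular, sparsity and accuracy enter the exponent only through the product $r$, up to an additive constant.
3. Let $\Lambda=\kappa$, $k\ge(\kappa/\epsilon)^3$ and $p\ge k^d$, with $\kappa$ and $d/\log\kappa$ above an absolute constant. Then the optimal cost lies between $k^{\Omega(d/\log\kappa)}$ and $k^{O(d)}\log p$ (Theorem 8).

Thus, for $C=1$, no protocol has cost polynomial in $k,\kappa,1/\epsilon$ and $\log p$. For any fixed $\kappa=\Lambda$, allowing $2k$ nonzeros makes the cost polynomial in the other three quantities.

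The worst-case methods we know that keep sparsity exactly $k$ communicate at least linearly in $p$. Exchanging Gram matrices takes $O(p^2)$ numbers per agent. The sketch of Mai et al. [6] takes $O(pk\log(p/k)/\epsilon^2)$ numbers and needs no conditioning assumption. Communication bounds are also known for dense regression [7], for statistical estimation [8], and for norm-constrained linear models [9]. The dual method of [1] does not solve (1) in general (Remark 1).

Greedy and thresholding methods match the optimal loss, up to a small error, by enlarging the support by a factor at least of order $\kappa$ [10], [11]. Lin, Mirrokni and Woodruff [12] proved, under a Small-Set Expansion Hypothesis, that no polynomial-time algorithm achieves a factor $O(\kappa^{1-\gamma})$ for a fixed $\gamma>0$. Our results give an unconditional barrier for communication, and they describe the cost of the factors between $1$ and $\kappa$. To our knowledge, neither the upper bound nor the lower bounds were known.

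Several ingredients are classical. Chebyshev polynomials give decay of the inverse of a sparse matrix [13], which has been used for banded problems with indicator variables [14]. Thresholded Gram matrices appear in variable screening [15]. Our algorithm combines these ideas with Frank–Wolfe steps [16] and Maurey's sampling argument [17]. The lower bounds use Nesterov's chain [18], incoherent matrices in the style of DeVore [19], universal hashing [20], and set disjointness [21], [22].

Section II gives the algorithm. Section III shows that its exponent is optimal up to an additive constant. Section IV treats the case $\Lambda=\kappa$, and Section V lists open questions.

**Notation:** We write $\llbracket n\rrbracket=\{1,\dots,n\}$, $\|z\|_A^2=z^\top Az$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A *protocol* exchanges bits along edges, with any number of rounds, shared randomness and unlimited local computation. On every input satisfying (2), all agents must output the same $(C,\epsilon)$-solution with probability at least $2/3$. Its cost is the worst-case total number of bits. Auxiliary symbols are local to each section.

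## II. Algorithms and Results

**Remark 1.** The consensus dual of (1) can have a gap, contrary to [1, Lemma 1]. Take $k=1$ and two agents with

$$f_1=4w_1^2+w_2^2-6(w_1+w_2),\qquad f_2=w_1^2+4w_2^2-6(w_1+w_2).$$

These are ridge losses up to additive constants, and the optimal value is $-36/5$. Let agent 1 mix $(1,0)$ and $(0,2)$ with weights $2/3$ and $1/3$, and let agent 2 use the mirror image. Both mixtures have mean $(2/3,2/3)$ and average loss $-4$. Hence every dual value is at most $-8$, for any big-$M$ constant $M\ge2$.

Our algorithm instead explores the large entries of the Gram matrix. Let $w^*$ solve (1). On a support $S$ the minimum of $F$ is $Y^\top(I+X_SX_S^\top)^{-1}Y$, so $1/\kappa\le F^*\le1$. Also $\|w^*\|\le1$.

Treat the response as a coordinate numbered $0$, and regard regressors as vectors in $\mathbb R^{1+p}$ that vanish there. Put

$$Q^i=[-Y^i\ X^i]^\top[-Y^i\ X^i],\qquad Q=\sum_iQ^i,\qquad A_0=Q+\operatorname{diag}(0,1,\dots,1).$$

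Then $A_0\succ0$, $F(w)=\|e_0+w\|_{A_0}^2$, $\|Q\|\le\Lambda$ and $Q_{jj}\le\kappa$.

Fix a depth $n\ge1$ and a tolerance $\eta\in(0,1]$, and set

$$\alpha=\max\Big\{1,\frac{\coth^2(n\theta)}C\Big\},\qquad T=\Big\lceil\Big(\frac{32C\kappa}\eta\Big)^2\Big\rceil,\qquad s=Tk+1,$$

$$\delta=\frac\eta{20\kappa},\qquad \tau=\frac\delta{3s},\qquad \Delta=\frac{\kappa\Lambda}{\tau^2}.$$

To *fetch row $j$*, each agent rounds row $j$ of $Q^i$ toward zero to multiples of $\tau/N$, and broadcasts the nonzero entries along a spanning tree. Everyone adds the rounded rows and deletes the entries of magnitude below $2\tau$. The result is row $j$ of a symmetric matrix $\tilde Q$. Define

$$A=\tilde Q+\operatorname{diag}(0,1,\dots,1)+\delta I,\qquad G(w)=\|e_0+w\|_A^2.$$

The *feature graph* joins $j\ne l$ when $\tilde Q_{jl}\ne0$.

**Lemma 1.** The feature graph has degree at most $\Delta$, and fetching a row costs $O(N^3\Delta\log(pN\Delta))$ bits. If $\|z\|_0\le s$, then

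$$\|z\|_{A_0}^2\le\|z\|_A^2\le\|z\|_{A_0}^2+2\delta\|z\|^2.\tag{4}$$

*Proof.* Rounding changes each entry of $Q$ by less than $\tau$. So $|\tilde Q_{jl}-Q_{jl}|\le3\tau$, and $\tilde Q_{jl}\ne0$ implies $|Q_{jl}|\ge\tau$. Since $Q\succeq0$, we have $\sum_lQ_{jl}^2\le\Lambda Q_{jj}\le\kappa\Lambda$, which bounds the degree.

Likewise, agent $i$ broadcasts at most $N^2\Lambda Q^i_{jj}/\tau^2$ entries. This gives at most $N^2\Delta$ entries in total, and each crosses $N-1$ edges. Finally, $|z^\top(\tilde Q-Q)z|\le3\tau\|z\|_1^2\le\delta\|z\|^2$. ∎

Below, $\|\cdot\|_A$ is only used on coordinate subspaces of dimension at most $s$, where it is a norm.

**Algorithm 1.** Set $u_0=0$. For $t=1,\dots,T$:

1. Let $Z_t=\{0\}\cup\bigcup_{j<t}\operatorname{supp}v_j$. Let $U_t$ be the set of coordinates within distance $n$ of $Z_t$ in the feature graph. Fetch the rows of $U_t$ not yet known, in breadth-first order.
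2. Among $k$-sparse regressors $v$ supported in $U_t$ with $G(v)\le2\alpha C$, choose $v_t$ to minimize
$$\psi_t(v)=G(v)-(1-1/C)\|v-u_{t-1}\|_A^2.$$
3. Set $u_t=(v_1+\dots+v_t)/t$.

Output the average of $C$ of the vectors $v_t$, repetitions allowed, that has the smallest value of $G$.

Only Step 1 communicates. The agents break ties by a common rule, so their outputs agree. Since $\psi_t$ is $G/C$ plus an affine function, Step 2 is a sparse regression with a linear term, like the local problem of [1], with one added convex constraint.

The next lemma moves any sparse regressor into the explored region. The important point is that one replacement works for all vectors $z$ at once. Let $\tilde\theta$ be defined as in (3) with $\kappa+2\delta$ in place of $\kappa$, and put $1+\beta=\coth^2(n\tilde\theta)$.

**Lemma 2.** Let $0\in Z$ and $|Z|\le s-k$, and let $w$ be a $k$-sparse regressor. There are a regressor $v$ and a number $\lambda$ with the following properties. The support of $v$ lies in $\operatorname{supp}w$ and within distance $n$ of $Z$. For every $z$ supported on $Z$,

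$$\|z+v\|_A^2-\|z+w\|_A^2=\lambda\le\beta\|z+w\|_A^2.$$

*Proof.* Let $S=\operatorname{supp}w\setminus Z$, and let $S_j$ consist of the points of $S$ within distance $j$ of $Z$. Consider the Schur complement

$$M=A_{SS}-A_{SZ}A_{ZZ}^{-1}A_{ZS},\qquad x^\top Mx=\min_{z\in\mathbb R^Z}\|z+x\|_A^2.$$

By (2) and (4), its spectrum lies in $[1,\kappa+2\delta]$. It differs from $A_{SS}$ only on $S_1\times S_1$. Hence, for $j\ge1$, it maps vectors supported on $S_j$ to vectors supported on $S_{j+1}$.

The rescaled Chebyshev polynomial $P$ of degree $n$ satisfies $P(0)=1$ and $|P|\le1/\cosh(n\tilde\theta)$ on $[1,\kappa+2\delta]$. For $g$ supported on $S_1$, the vector $y=(I-P(M))M^{-1}g$ is supported on $S_n$, and

$$2g^\top y-y^\top My=g^\top(I-P(M)^2)M^{-1}g\ge\frac{g^\top M^{-1}g}{1+\beta}.$$

The left side is at most $g^\top(M_{S_nS_n})^{-1}g$. Therefore

$$\big[(M_{S_nS_n})^{-1}\big]_{S_1S_1}\succeq(1+\beta)^{-1}\big[M^{-1}\big]_{S_1S_1}.$$

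The inverses of these two blocks give the least value of $x^\top Mx$ for prescribed $x_{S_1}$, with $x$ supported on $S_n$ and on $S$ respectively. So some $x$ supported on $S_n$ satisfies

$$x_{S_1}=w_{S_1},\qquad x^\top Mx\le(1+\beta)\,w_S^\top Mw_S.$$

If $S_1$ is empty, take $x=0$.

Let $v=w_Z+x$. Both $A_{ZS}x$ and $x^\top(A_{SS}-M)x$ depend only on $x_{S_1}$. The difference in the statement therefore equals $\lambda=x^\top Mx-w_S^\top Mw_S$ for every $z$. Finally, $\lambda\le\beta w_S^\top Mw_S\le\beta\|z+w\|_A^2$. ∎

**Theorem 3.** Under (2), Algorithm 1 returns $\hat w$ with

$$\|\hat w\|_0\le Ck,\qquad F(\hat w)\le(1+\eta)\alpha F^*.$$

It uses at most $N^3(K\Lambda)^{n+1}\log(pN\Lambda)$ bits, where $K=(Ck\kappa/\eta)^{O(1)}$ with an absolute exponent.

*Proof.* For $\kappa\ge2$,

$$-\frac{\partial\ln\theta}{\partial\kappa}=\frac1{\theta\sqrt\kappa(\kappa-1)}\le\frac12,$$

so $\tilde\theta\ge e^{-\delta}\theta$. Concavity of $\tanh$ gives $1+\beta\le e^{2\delta}\alpha C$. By (4), $G(w^*)\le F^*+4\delta\le(1+\eta/5)F^*$. Hence

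$$e^{2\delta}G(w^*)\le(1+\eta/2)F^*.\tag{5}$$

Apply Lemma 2 to $Z_t$ and $w^*$, once with $z=e_0$ and once with $z=-u_{t-1}$. We obtain $v$ with

$$G(v)-G(w^*)=\|v-u_{t-1}\|_A^2-\|w^*-u_{t-1}\|_A^2=\lambda\le\beta m,$$

where $m=\min\{G(w^*),\|w^*-u_{t-1}\|_A^2\}$. By (5), $G(v)\le(1+\beta)G(w^*)\le2\alpha C$, so $v$ is feasible in Step 2. It follows that

$$\begin{aligned}\psi_t(v_t)&\le G(w^*)-(1-1/C)\|w^*-u_{t-1}\|_A^2+\lambda/C\\&\le G(w^*)+\Big(\frac{1+\beta}C-1\Big)m\\&\le e^{2\delta}\alpha\,G(w^*)\le(1+\eta/2)\alpha F^*.\end{aligned}\tag{6}$$

Now average $C$ independent uniform draws from $v_1,\dots,v_T$. The expected value of $G$ at this average is

$$\frac1T\sum_t\Big[G(v_t)-(1-1/C)\|v_t-u_T\|_A^2\Big].$$

The updating formula for a sample variance states that

$$\sum_t\|v_t-u_T\|_A^2=\sum_t(1-1/t)\|v_t-u_{t-1}\|_A^2.$$

The output is at least as good as the random average, so

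$$F(\hat w)\le G(\hat w)\le\frac1T\sum_t\psi_t(v_t)+\frac1T\sum_t\frac{\|v_t-u_{t-1}\|_A^2}t.$$

Both $v_t$ and $u_{t-1}$ satisfy $G\le2\alpha C$, by convexity and because $G(0)\le2$. Thus $\|v_t-u_{t-1}\|_A^2\le8\alpha C$. The last term is then at most $16\alpha C/\sqrt T\le\alpha\eta F^*/2$. Together with (6), this proves the guarantee.

All fetched rows belong to $U_T$, and $|U_T|\le2s\Delta^n$. Lemma 1 gives the cost. ∎

**Corollary 4.** A $(C,\epsilon)$-solution can be computed deterministically with the following numbers of bits:

- (a) $N^3(k\Lambda/\epsilon)^{O(\sqrt\kappa\log(2/\epsilon))}\log(pN)$, if $C=1$;
- (b) $N^3(k\Lambda/\epsilon)^{O(1+\sqrt{\kappa/C})}\log(pN)$, if $C\ge2$;
- (c) $O(\Lambda^{d+2}\log(p\Lambda))$, if $N,k,\kappa,C,\epsilon$ are fixed.

*Proof.* For (a), take $\eta=\epsilon/3$ and the least $n$ with $\coth^2(n\theta)\le1+\epsilon/2$. For (b), we may assume $C\le\lceil\kappa\rceil$. Take $\eta=\epsilon$ and the least $n$ with $\coth^2(n\theta)\le C$. For (c), take $n=\lfloor d\rfloor+1$. Then $\alpha<1+\epsilon$, and we choose $\eta=(1+\epsilon)/\alpha-1$. ∎

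**Remark 2.** For $C=1$, inequality (6) shows that $v_1$ already has the required loss. The problem thus reduces to best subset selection on the set $U_1$, whose size is bounded independently of $p$ and of the number of samples. Enumerating its subsets gives a fixed-parameter approximation scheme in $(k,\Lambda,1/\epsilon)$.

## III. Optimality of the Exponent

Both lower bounds use the same reduction. Let $F_0$ be a loss of the form (1) with $Y\ne0$, and let $w_\omega$, $\omega\in\Omega$, be disjoint blocks of features. For $a>0$ and $\mathcal A,\mathcal B\subseteq\Omega$, define

$$F_{\mathcal A,\mathcal B}(w)=F_0(w)+a\sum_{\omega\in\Omega}\big(\mathbf 1[\omega\notin\mathcal A]+\mathbf 1[\omega\notin\mathcal B]\big)\|w_\omega\|^2.\tag{7}$$

Rescaling $Y$ and appending zero columns do not affect approximation ratios or (2). We therefore ignore the normalization of $Y$, and we may use fewer than $p$ features.

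**Lemma 5.** Suppose that all instances (7) satisfy (2), and that some number $V$ has two properties:

- if $\mathcal A\cap\mathcal B=\emptyset$, every $Ck$-sparse vector has loss at least $V$;
- otherwise, $(1+\epsilon)F^*<V$.

Then, for every cut of the network, every protocol sends at least $c|\Omega|-Ck-1$ bits across the cut in the worst case. Here $c>0$ is absolute.

*Proof.* Give the rows of $F_0$ and the rows depending on $\mathcal A$ to an agent on one side of the cut. Give the rows depending on $\mathcal B$ to an agent on the other side. Two players simulate the two sides and obtain $\hat w$. With $Ck+1$ further bits, they decide whether $\hat w$ is nonzero on a block indexed by $\mathcal A\cap\mathcal B$.

If the sets intersect and $\hat w$ is a $(C,\epsilon)$-solution, it must be nonzero on such a block. Otherwise,

$$F_{\mathcal A,\mathcal B}(\hat w)=F_{\mathcal A\setminus\mathcal B,\mathcal B}(\hat w)\ge V>(1+\epsilon)F^*.$$

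So the players decide set disjointness with error at most $1/3$. This requires at least $c|\Omega|$ bits [21], [22]. ∎

**Theorem 6.** Fix $\kappa\ge2$, $C$ and $\epsilon$ with $d\ge3/2$, and let $n=\lfloor d-1/2\rfloor$. There are $k_0$ and $\Lambda_0$, depending only on $\kappa,C,\epsilon$, such that the following holds. If $k\ge k_0$, $\Lambda\ge\Lambda_0$ and $p\ge k\Lambda^n$, then every protocol needs at least

$$c\,\big(\Lambda/(2\kappa)\big)^n-Ck-1$$

bits across each cut. This holds even if $\kappa$ is required to bound $\lambda_{\max}(H_{SS})$ for all $|S|\le Ck$.

*Proof.* We build $n$ levels of features whose sizes grow geometrically. On sparse vectors, the levels behave like a scalar chain.

*Step 1: the scalar chain.* Put $a_0=(\kappa-1)/4$. For $b\ge0$, let

$$E(b)=\min_{z\in\mathbb R^n}\ 2a_0(1-z_1)^2+\sum_{t\le n}z_t^2+a_0\sum_{t<n}(z_t-z_{t+1})^2+bz_n^2.$$

Set $z_0=2-z_1$. Set $z_{n+1}=z_n$ if $b=0$, and $z_{n+1}=0$ if $b=a_0$. In these two cases the optimality conditions read

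$$z_{t-1}+z_{t+1}=2\cosh(\theta)\,z_t,\qquad 1\le t\le n.$$

Their solutions are proportional to $\cosh((n+\frac12-t)\theta)$ and $\sinh((n+1-t)\theta)$ respectively. In both cases $0<z_1<1$. The minimum equals $2a_0(1-z_1)=2a_0(z_0-z_1)/(z_0+z_1)$. Hence

$$E(0)=2a_0\tanh\tfrac\theta2\,\tanh(n\theta),\qquad E(a_0)=2a_0\tanh\tfrac\theta2\,\coth\big((n+\tfrac12)\theta\big).$$

Since $n+\frac12\le d$, we have $E(a_0)/E(0)>\coth^2(d\theta)=r$. Fix $\delta\in(0,1/(2\kappa))$ so small that

$$(1+\epsilon)\big(E(0)+4\kappa\delta\big)<V:=(1-\kappa\delta)E(a_0)/C.\tag{8}$$

*Step 2: the levels.* Define integers backward by

$$s_n=1,\qquad q_t=\lceil2Cns_{t+1}/\delta^2\rceil,\qquad s_t=q_ts_{t+1}.$$

Choose a prime $D\in[\Lambda/(2\kappa),\Lambda/\kappa]$. For large $\Lambda_0$, it exists and exceeds every $q_t$.

Level $t$ has vertex set $\mathcal V_t=\llbracket s_t\rrbracket\times\mathbb F_D^t$. We call the first component the *label*, and identify $\llbracket s_t\rrbracket$ with $\llbracket q_t\rrbracket\times\llbracket s_{t+1}\rrbracket$. Define $W_t:\mathbb R^{\mathcal V_{t+1}}\to\mathbb R^{\mathcal V_t}$ by

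$$W_te_{(l,y)}=q_t^{-1/2}\sum_{i=1}^{q_t}e_{((i,l),\pi_i(y))},\qquad \pi_i(y)=(y_1+iy_{t+1},y_2,\dots,y_t).$$

For $y\ne y'$, at most one $i$ has $\pi_i(y)=\pi_i(y')$. So the columns of $W_t$ are unit vectors with pairwise inner products in $[0,1/q_t]$. Each row has $D$ nonzeros and each column has $q_t$, so $\|W_t\|^2\le D$.

Each vertex of level $t$ is a block of $m_t$ features, where

$$m_1=\lfloor(1-\delta)k/s_1\rfloor,\qquad m_t=\lfloor\delta k/(ns_t)\rfloor\quad(t\ge2).$$

For $k\ge k_0=ns_1/\delta$, we have

$$\sum_tm_ts_t\le k,\qquad m_1s_1\ge(1-2\delta)k,\qquad m_t\ge\frac{\delta k}{2ns_t}\quad(t\ge2).$$

There are at most $kD^n$ features.

Let $w_t$ be the part of $w$ on level $t$. Let $x_t\in\mathbb R^{\mathcal V_t}$ contain its block sums divided by $\sqrt{m_t}$, and let $w_t^\perp$ be $w_t$ with the block means subtracted. Then $\|w_t\|^2=\|x_t\|^2+\|w_t^\perp\|^2$. Define

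$$P_tw=(x_t,w_t^\perp,0),\qquad P_t'w=(W_tx_{t+1},0,w_{t+1}^\perp).$$

Always $\|P_tw\|=\|w_t\|$ and $\|P'_tw\|^2\le D\|w_{t+1}\|^2$. If $w$ is $Ck$-sparse, then

$$\Big|\,\|P_t'w\|^2-\|w_{t+1}\|^2\Big|\le\frac{\|x_{t+1}\|_1^2}{q_t}\le\frac{Ck}{m_{t+1}q_t}\|w_{t+1}\|^2\le\delta\|w_{t+1}\|^2.\tag{9}$$

*Step 3: the instance.* Use (7) with $a=a_0/(1+\delta)$, with the $D^n$ blocks of level $n$ as $\Omega$, and with

$$F_0(w)=\frac{2a}C\Big(1-\frac{\mathbf 1^\top w_1}{\sqrt k}\Big)^2+\|w\|^2+a\sum_{t<n}\|P_tw-P_t'w\|^2.$$

Bound each link by $2\|P_tw\|^2+2\|P'_tw\|^2$. On $Ck$-sparse vectors, $(\mathbf 1^\top w_1)^2\le Ck\|w_1\|^2$, so (9) gives

$$w^\top Hw\le\big(1+4a(1+\delta)\big)\|w\|^2=\kappa\|w\|^2.$$

On all vectors, $(\mathbf 1^\top w_1)^2\le kD\|w_1\|^2$, which gives $\lambda_{\max}(H)\le1+4aD\le\Lambda$. Thus (2) holds.

*Step 4: disjoint sets.* Let $w$ be $Ck$-sparse and put $z_t=\sqrt C\|w_t\|$. Then $\mathbf 1^\top w_1/\sqrt k\le z_1$. By (9) and the reverse triangle inequality, there are $\lambda_t\ge0$ with $|\lambda_t^2-1|\le\delta$ such that

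$$C\,F_{\mathcal A,\mathcal B}(w)\ge2a(1-z_1)_+^2+\|z\|^2+a\sum_{t<n}(z_t-\lambda_tz_{t+1})^2+az_n^2.$$

We have

$$(z_t-\lambda_tz_{t+1})^2\ge(z_t-z_{t+1})^2-2\delta(z_t^2+z_{t+1}^2).$$

These errors contribute at most $\kappa\delta\|z\|^2$ in total, and $a\ge(1-\kappa\delta)a_0$. Taking the positive part does not change $E(a_0)$, because the function remains convex and the minimizer has $z_1<1$. Hence $F_{\mathcal A,\mathcal B}(w)\ge V$.

*Step 5: intersecting sets.* Let $\omega\in\mathcal A\cap\mathcal B$. Put $\hat x_n=e_\omega$ and $\hat x_t=W_t\hat x_{t+1}$. By induction, $\hat x_t$ has one nonzero entry for each label, equal to $s_t^{-1/2}$.

Let $z$ attain $E(0)$, and take $x_t=z_t\hat x_t$ and $w_t^\perp=0$. This $w$ is $k$-sparse. Its links equal $(z_t-z_{t+1})^2$, it pays no penalty in (7), and $\mathbf 1^\top w_1/\sqrt k\in[(1-2\delta)z_1,z_1]$. Its loss is therefore at most $E(0)+4\kappa\delta$. By (8), Lemma 5 applies. ∎

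Since $n>d-3/2$, Theorem 6 and Corollary 4(c) determine the exponent of $\Lambda$ up to an additive constant. The threshold $k_0$ given by this proof is doubly exponential in $d$.

## IV. Well-Conditioned Data

One might hope that the cost is polynomial when the whole matrix $H$ has condition number at most $\kappa$. We show that it is not. The construction sends a signal down a tree with large branching. The difficulty is that a regressor could lower its loss by spreading over many branches. We prevent this with gadgets in which spreading uses too many features.

Let $B=\sqrt\kappa/5$, let $g$ be the least power of two with $g\ge50B^4$, and let $\ell=1+\log_2g$. We assume that $\kappa$ is large enough that $B\ge12\ell$ and $\ell\ge2$.

A *wire* is a complete binary tree with layers $1,\dots,\ell$ and $g$ leaves. Each vertex $v$ carries one feature $u_v$. Fix $\sigma\in\{0,1\}$ and coefficients $\beta_j=\beta_0-2\sigma j$ with $2\le\beta_\ell\le\beta_0\le B$. For an internal vertex $v$ in layer $j$, with children $v'$ and $v''$, put

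$$R_v=(\beta_j+\sigma)u_v-\beta_j(u_{v'}+u_{v''}).$$

Let $\Pi$ subtract the mean from a vector in $\mathbb R^g$. Given a *target* $\zeta\in\mathbb R^g$, the loss of the wire is

$$L(u,\zeta)=\|u\|^2+\sum_{v\text{ internal}}R_v^2+\frac g{g-1}\Big\|\Pi\big((\beta_\ell+\sigma)u_{\rm leaves}-\beta_\ell\zeta\big)\Big\|^2.$$

If $u$ is the indicator of a root-to-leaf path and $\zeta$ is the indicator of its leaf, then $L=(1+\sigma)\ell$.

**Lemma 7.** The following hold for all $u$ and $\zeta$.

(a) If $\sigma=1$, then
$$L+2\|u\|_0\ge2\beta_0|u_{\rm root}|-2\beta_\ell\|\zeta\|_1.$$

(b) If $\sigma=0$ and $\beta_0=B$, then for every $\rho>0$,
$$L+2\rho^2\|u\|_0\ge2\rho B\big(|u_{\rm root}|-\|\zeta\|_1\big).$$

*Proof.* In case (a), set $\rho=1$. Let $f$ be the number of nonzero leaves. If $f\ge B^2/2$, both claims follow from $u_{\rm root}^2+\rho^2B^2\ge2\rho B|u_{\rm root}|$. So assume $f<B^2/2$.

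Let $U_j$ be the $L_1$-norm of layer $j$, and put $U_{\ell+1}=\|\zeta\|_1$. Let $\xi\in\mathbb R^g$ equal $\operatorname{sign}(u_v)$ on the nonzero leaves and be constant elsewhere, with total sum zero. Then $\|\xi\|_\infty\le1$ and $\|\xi\|^2\le fg/(g-f)$. For every $y$,

$$\tfrac g{g-1}\|\Pi y\|^2\ge2\rho\langle\xi,y\rangle-\rho^2\tfrac{g-1}g\|\xi\|^2.$$

The last term of $L$ is therefore at least

$$2\rho\big[(\beta_\ell+\sigma)U_\ell-\beta_\ell U_{\ell+1}\big]-\rho^2(f+\iota),\qquad \iota=\frac{f(f-1)}{g-f}.$$

Here $\iota=0$ if $f\le1$, and always $\iota\le B^4/(2g)\le1/100$.

For an internal vertex, put $\tilde R_v=(\beta_j+\sigma)|u_v|-\beta_j(|u_{v'}|+|u_{v''}|)$. We have $|R_v|\ge\tilde R_v$, and $\tilde R_v\le0$ when $u_v=0$. So $R_v^2+\rho^2\mathbf 1[u_v\ne0]\ge2\rho(\tilde R_v)_+$. Summing gives

$$L+\rho^2(\|u\|_0+\iota)\ge\|u\|^2+2\rho\sum_{j=1}^\ell\big[(\beta_j+\sigma)U_j-\beta_jU_{j+1}\big]+2\rho\sum_v(\tilde R_v)_-.\tag{10}$$

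For $\sigma=0$ the middle sum telescopes, and $\iota\le\|u\|_0$. This proves (b).

For $\sigma=1$, add $\|u\|_0$ to both sides of (10) and use

$$\|u\|^2+\|u\|_0=2\sum_{j\le\ell}U_j+\sum_{u_v\ne0}(|u_v|-1)^2.$$

Since $\beta_j+2=\beta_{j-1}$, the sum telescopes again. It remains to prove

$$\sum_{u_v\ne0}(|u_v|-1)^2+2\sum_v(\tilde R_v)_-\ge\iota.$$

We may assume that $f\ge2$ and that every nonzero $|u_v|$ lies in $[0.9,1.1]$, since otherwise the inequality is immediate. Then some vertex either is zero and has a nonzero child, or has two nonzero children. At that vertex,

$$\tilde R_v\le\max\{-0.9\beta_j,\ 1.1-0.7\beta_j\}\le-0.3,$$

which suffices. ∎

**Theorem 8.** There are absolute constants $c_0,c_1>0$ such that the following holds. Suppose that

$$\Lambda=\kappa\ge c_0,\qquad d\ge c_0\log\kappa,\qquad k\ge(\kappa/\epsilon)^3,\qquad p\ge k^d.$$

Then every protocol needs at least $k^{c_1d/\log\kappa}$ bits across each cut.

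*Proof.* Let $D$ be a power of two in $[k^{2/3},2k^{2/3}]$. Then $g\le\kappa^2\le D$. We will choose a depth $T$ and integers $m_1,\dots,m_{T+1}$ with

$$D\le m_t\le2m_{t+1}\qquad(t\le T).\tag{11}$$

*Step 1: the tree.* Take a $D$-ary tree with levels $1,\dots,T+1$. The children of a node $\nu$ are written $\nu b$ with $b\in\mathbb F_D$. A node at level $t\le T$ holds $m_t$ wires, labeled cyclically by the elements of $\mathbb F_D$. Each node $\omega$ at level $T+1$ is a block $w_\omega$ of $m_{T+1}$ features, and these $D^T$ nodes form $\Omega$.

The *inputs* of a node are the roots of its wires, or all its features if it lies in $\Omega$. Let $z_\nu$ be the mean of the inputs of $\nu$, and write $z$ for this mean at the top node.

Fix a surjective $\mathbb F_2$-linear map $\phi:\mathbb F_D\to\mathbb F_2^{\ell-1}$, and identify its range with the leaves of a wire. A wire of $\nu$ with label $h$ receives the target

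$$\zeta^h=\sum_bz_{\nu b}\,e_{\phi(hb)},\qquad\text{so that}\quad\|\zeta^h\|_1\le\sum_b|z_{\nu b}|.$$

The loss $F_0$ is the sum of all wire losses, of $\sum_\omega\|w_\omega\|^2$, and of one *source term* in $z$, specified below.

For $\omega\in\Omega$, define a $0/1$ vector $w^\omega$ as follows. It equals $1$ on the block $\omega$. Whenever the path to $\omega$ passes from $\nu$ to $\nu b$, each wire of $\nu$ with label $h$ is the indicator of the path to the leaf $\phi(hb)$. All other features vanish. Then $z_\nu=1$ on the path to $\omega$ and $z_\nu=0$ elsewhere, so each active wire has loss $(1+\sigma)\ell$.

*Step 2: conditioning.* For $b\ne b'$, exactly $D/g$ values of $h$ satisfy $\phi(hb)=\phi(hb')$. Hence

$$\frac g{g-1}\sum_{h\in\mathbb F_D}\|\Pi\zeta^h\|^2=D\sum_bz_{\nu b}^2.$$

By (11), the same sum taken over the wires of $\nu$ is at most $2m_t\sum_bz_{\nu b}^2$. This is at most four times the squared norm of the children's inputs.

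Leaves of wires and inputs are different features. So the last terms of all the wire losses total at most $8B^2\|w\|^2$. The terms $R_v^2$ total at most $6B^2\|w\|^2$. In both cases below, the quadratic part of the source term is at most $B^2\|w\|^2$, and $a\le B^2$ in (7). Therefore $\lambda_{\max}(H)\le1+17B^2\le\kappa$.

*Step 3: the case $C=1$ and $\epsilon\le1/8$.* Take $\sigma=1$, $a=1$ and the source term $2k(2-z)^2$. Set

$$T=\Big\lfloor\frac B{4\ell}\ln\frac1{4\epsilon}\Big\rfloor,\qquad K_1=k,\qquad m_t=\lceil2K_t/B\rceil,\qquad K_{t+1}=K_t-\ell m_t$$

for $t\le T$, and put $m_{T+1}=K_{T+1}$. Wires at level $t$ use $\beta_0=2K_t/m_t\le B$, so that $\beta_\ell=2K_{t+1}/m_t$.

Whenever $K_t\ge B$, we have $m_t\le3K_t/B$, and so

$$K_{t+1}\ge(1-3\ell/B)K_t\ge\max\{\tfrac34,e^{-4\ell/B}\}K_t.$$

By induction, $K_t\ge4\epsilon k\ge B$ for all $t\le T+1$. It follows that $\beta_\ell\ge B/2$, that $m_{t+1}\ge m_t/2$, and that $m_t\ge8\epsilon k/B\ge D$. So (11) holds.

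Suppose the sets are disjoint. By Lemma 7(a), the loss of a node $\nu$ at level $t\le T$, plus twice its number of nonzeros, is at least

$$4K_t|z_\nu|-4K_{t+1}\sum_b|z_{\nu b}|.$$

For $\omega\in\Omega$, the corresponding quantity is at least $2\|w_\omega\|^2+2\|w_\omega\|_0\ge4K_{T+1}|z_\omega|$. Summing over the tree gives

$$F_{\mathcal A,\mathcal B}(w)+2\|w\|_0\ge2k(2-z)^2+4k|z|\ge6k.$$

Thus every $k$-sparse vector has loss at least $V=4k$.

If $\omega\in\mathcal A\cap\mathcal B$, then $w^\omega$ has exactly $k$ nonzeros. Its loss is

$$2k+2(k-K_{T+1})+K_{T+1}\le4k(1-\epsilon)<V/(1+\epsilon).$$

*Step 4: all other cases.* Here $r\ge9/8$. Take $\sigma=0$, $\beta_0=B$, $a=B^2$, and

$$T=\Big\lfloor\frac B{7\ell\sqrt r}\Big\rfloor,\qquad m_t=m=\Big\lfloor\frac k{T\ell+1}\Big\rfloor.$$

For large $c_0$ we have $T\ge1$, and $m\ge k/(4T\ell)\ge k/B\ge D$. The source term is $mB^2(1-z)^2$, which is at least $2\rho Bm(1-z)-\rho^2m$ for every $\rho>0$.

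Suppose the sets are disjoint. For each $\omega\in\Omega$,

$$B^2\|w_\omega\|^2+\rho^2\|w_\omega\|_0\ge2\rho Bm|z_\omega|.$$

Adding Lemma 7(b) over all wires gives

$$F_{\mathcal A,\mathcal B}(w)+\rho^2(2\|w\|_0+m)\ge2\rho Bm.$$

For $Ck$-sparse $w$, take $\rho=Bm/(3Ck)$. This yields

$$F_{\mathcal A,\mathcal B}(w)\ge V:=\frac{B^2m^2}{3Ck}\ge\frac{49}{48}(1+\epsilon)k.$$

If $\omega\in\mathcal A\cap\mathcal B$, then both the loss and the support size of $w^\omega$ equal $(T\ell+1)m\le k$. So $(1+\epsilon)F^*<V$.

*Step 5: counting.* By (3), in both cases $T$ is of order $d/\ell$, and $\ell$ is of order $\log\kappa$. For large $c_0$, the depth $T$ exceeds any fixed constant, and the number of features is at most $k^{T+3}\le k^d$. Also $d\ge1$ implies $C\le\kappa\le k$. Lemma 5 now gives at least $ck^{2T/3}-k^2-1\ge k^{T/2}$ bits. ∎

**Remark 3.** Fix a large $\kappa$ and take $C=1$, $k=\lceil(\kappa/\epsilon)^3\rceil$ and $p=\lceil k^d\rceil$. Theorem 8 gives a cost of $\exp(\Omega(\log^2(1/\epsilon)))$ as $\epsilon\to0$. Hence, on a fixed network, no method with messages of $\operatorname{poly}(k,1/\epsilon,\log p)$ bits converges in $\operatorname{poly}(k,1/\epsilon,\log p)$ rounds, whatever its local solver. Next fix $\epsilon=1$ and let $\kappa\to\infty$. Theorem 8 then rules out cost polynomial in $k,\kappa,\log p$ whenever $C=o(\kappa/\log^2\kappa)$, while Corollary 4(b) achieves such a cost for $\Lambda=\kappa$ and $C\ge\kappa$.

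## V. Conclusion and Future Research

For bounded $\Lambda$, sparse ridge regression can be approximated over a network, with exactly the prescribed sparsity, using communication only logarithmic in the dimension. The Chebyshev iteration count (3) appears as the exponent of the cost. In the regime of Theorem 6, no protocol improves this exponent by more than an additive constant.

Three questions remain. First, for $\Lambda=\kappa$ our exponents differ by a factor of order $\log\kappa$, and we do not know which is correct. Second, the threshold $k_0$ in Theorem 6 is very large, and it may be possible to lower it. Third, Algorithm 1 improves on sketching only when $p$ is large compared with its dimension-free cost. The optimal cost for smaller $p$, and its dependence on $N$, are open.
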